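\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Blink}{\textsc{Blink}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{All or Nothing: The Sharp Threshold for Recovering Geometric Contact Graphs under One-Round Link Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under link local differential privacy (LDP), a server that wants to train a graph neural network (GNN) sees only randomized adjacency lists. The \Blink{} mechanism of Zhu, Tan and Xiao was motivated by contact tracing, but on $n$ nodes of degree about $d$ it needs a budget near $\frac12\ln(n/d)$ to become confident of any link. We determine what is possible on random geometric graphs on a torus of fixed dimension, for expected degree $\ln\ln n\ll d\le n^{o(1)}$. For every fixed $\eps>0$, one-round $\eps$-link LDP has an all-or-nothing threshold at
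\[
d_*=\frac{\ln n}{\eps\tanh(\eps/2)}.
\]
If $d$ exceeds $d_*$ by any constant factor, a polynomial-time protocol with public randomness recovers the graph to any fixed relative error. Bounded Lipschitz GNNs of fixed depth with mean aggregation then nearly reproduce their non-private outputs. If $d$ is below $d_*$ by any constant factor, no one-round protocol asymptotically beats the empty graph, whatever its randomizers and running time. The recovery guarantee also holds for every graph in a deterministic class in which most nodes have many near-twins. Under the planted clique conjecture, no polynomial-time server obtains that guarantee from the messages of \Blink.
\end{abstract}

\section{Introduction}

Zhu, Tan and Xiao \cite{blink} ask how an untrusted server can train a GNN when each node privatizes its own adjacency list. Their leading example is contact tracing, where a link records that two devices were close. In their mechanism, \Blink, a node sends a noisy degree and a randomized response for every possible link. The server turns the degrees into a prior, computes a posterior for each link, and trains on the result. Their analysis measures utility by the $\ell_1$ distance to the true adjacency matrix $A$.

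Their bound on this distance exceeds $2\norm A$, whereas the empty graph has error $\norm A$. There is a reason for this. Two randomized responses multiply the odds of a link by at most $e^{2\eps}$, so a prior of order $d/n$ stays small until $\eps$ is about $\frac12\ln(n/d)$. Known guarantees for randomized response on block models have a similar cost: they need polynomially large degrees or a logarithmic budget \cite{hehir,seif}.

Contact graphs have structure that a prior based on degrees cannot see. Two devices in almost the same place have almost the same contacts. We ask whether this makes a constant budget sufficient on sparse graphs, and exactly how small the budget can be.

\paragraph{Challenges.}
At a constant budget, randomized response hides each neighborhood in a dense random graph, and finding it resembles the planted clique problem. An efficient protocol therefore seems to need different messages, and these must lose no information if the protocol is to be optimal. A matching lower bound must cover randomizers that act on a whole adjacency list in arbitrary ways. Counting information is not enough, since it leaves open the recovery of a constant fraction of the links.

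\paragraph{Contribution.}
Fix $\eps,\rho>0$ and write
\[
C(\eps)=\eps\tanh(\eps/2),\qquad d_*=\ln n/C(\eps).
\]
We model contacts by a random geometric graph of expected degree $d$ on a torus of fixed dimension. All protocols have one round and satisfy pure link LDP.
\begin{enumerate}
\item If $(1+\rho)d_*\le d\le n^{o(1)}$, a polynomial-time protocol recovers the graph to any fixed relative error. It spends most of the budget on a sketch of $O(\ln n)$ bits, built with public randomness. The guarantee holds for every graph in a deterministic class and transfers to bounded Lipschitz GNNs with mean aggregation (Theorem~\ref{thm:all} and its corollaries).
\item If $\ln\ln n\ll d\le(1-\rho)d_*$, every protocol has relative error at least $1-o(1)$ (Theorem~\ref{thm:nothing}). If $d\le(1-\rho)d_*/2$ and node attributes depend only on coarse location, no protocol asymptotically improves on classification from features alone (Theorem~\ref{thm:mlp}).
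\item Randomized response reaches the same threshold if the server has unlimited time (Theorem~\ref{thm:rr}). Under the planted clique conjecture, its reports cannot be decoded in polynomial time on our deterministic class, even together with noisy degrees (Theorem~\ref{thm:hard}).
\end{enumerate}
For scale, at $n=10^6$ and $d=30$ the equation $d=d_*$ gives $\eps\approx1.0$, while $\frac12\ln(n/d)\approx5.2$. Our theorems are asymptotic, and these numbers only illustrate the formulas.

\paragraph{Paper organization.}
Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the problem. Section~\ref{sec:approach} presents the protocol and both sides of the threshold. Section~\ref{sec:rr} treats randomized response, Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

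Graphs are simple and undirected, with node set $[n]$. Node $i$ has adjacency list $A_i$, neighbor set $N_i$ and degree $d_i$. For vectors and matrices, $\norm\cdot$ is the entrywise $\ell_1$ norm, so $\norm A=\sum_i d_i$. Logarithms are natural, and $\kl(a,b)$ is the relative entropy between Bernoulli distributions. We write w.h.p.\ for ``with probability $1-o(1)$ as $n\to\infty$''.

\subsection{Graph neural networks}

A GNN with mean aggregation starts from the features $h_i^{(0)}$ and computes
\begin{equation}\label{eq:gnn}
h_i^{(l)}=\Phi_l\Big(h_i^{(l-1)},\ \frac1{d_i}\sum_{j\in N_i}h_j^{(l-1)}\Big),
\end{equation}
where an empty mean is zero. We call it \emph{$\Lambda$-Lipschitz} if all embeddings lie in the unit ball of a norm $|\cdot|$ and each $\Phi_l$ is $\Lambda$-Lipschitz in each argument.

\subsection{Local differential privacy}

\begin{definition}[$\eps$-link LDP \cite{qin,blink}]
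A randomizer $M$ is $\eps$-link LDP if $\Pr[M(a)\in S]\le e^\eps\Pr[M(a')\in S]$ for every event $S$ and all adjacency lists $a,a'$ that differ in one bit.
\end{definition}

Randomized response (RR) with budget $\eps$ flips each bit independently with probability $f=1/(1+e^\eps)$ \cite{warner}. The constant in our threshold is $C(\eps)=\kl(1-f,f)$. The \emph{messages of \Blink} are RR on $A_i$ with budget $\eps_a$ and the noisy degree $d_i+\mathrm{Laplace}(1/\eps_d)$, where $\eps_a+\eps_d=\eps$.

\section{Problem Statement}\label{sec:problem}

In a \emph{one-round $\eps$-link LDP protocol}, node $i$ sends $Z_i=M_i(A_i)$, using private coins independent of those of the other nodes. The randomizers may differ between nodes. They may depend on public randomness that is independent of the graph and the node attributes, and they must be $\eps$-link LDP for each of its values. The server outputs $\hat A\in[0,1]^{n\times n}$, whose \emph{relative error} is $\norm{\hat A-A}/\norm A$. The budget $\eps$ is fixed as $n$ grows.

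\begin{definition}[Contact graph]
Fix $D\ge1$. Give the nodes independent uniform positions $x_i$ on the torus $(\mathbb R/\mathbb Z)^D$, and link two nodes when their Euclidean distance is at most $r$. Let $p$ be the volume of a ball of radius $r$. We call this a \emph{contact graph of degree $d=(n-1)p$}. The positions are unknown to all parties.
\end{definition}

Our protocol uses only the following property, which does not mention geometry.

\begin{definition}[Redundant graph]\label{def:red}
Given $\eps$, a graph is \emph{$(\rho,\gamma)$-redundant} if:
\begin{enumerate}
\item $\norm A\ge n$, and every degree is at most $n^\gamma$;
\item the nodes of degree below $(1+\rho)d_*$ have total degree at most $\gamma\norm A$;
\item the nodes can be partitioned into parts of size at least $(\ln n)^{2/3}$ so that $\norm{A-\Pi A}\le\gamma\norm A$, where $\Pi$ replaces each row by the mean row of its part.
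\end{enumerate}
\end{definition}

Neither the nodes nor the server know the partition. The parts need not be cliques, so the definition allows heterophilous graphs.

\section{Our approach}\label{sec:approach}

Nodes with almost the same neighbors can compute almost the same short codeword without communicating. Each sends its codeword through RR. The server searches for codewords that many messages support, and this groups the near-twins. A small remaining budget then suffices to decide which groups are linked.

\subsection{Client-side noise injection}

Split the budget as $\eps=\eps_s+2\eps'$, with $\eps'>0$ small enough that $(1+\rho)C(\eps_s)>(1+\rho/2)C(\eps)$. Put $k=\lfloor(1+\rho)d_*\rfloor$ and $m=Kk$, where $K$ is a large integer constant. The public randomness gives each node $j$ an independent uniform priority $g_j\in[0,1]$ and an independent uniform bucket $b(j)\in[m]$.

\begin{algo}[run by node $i$]\label{alg:client}\leavevmode
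\begin{enumerate}
\item Send $\tilde d_i=d_i+\mathrm{Laplace}(1/\eps')$.
\item Send $\tilde A_i$, obtained from all $n$ bits of $A_i$ by RR with budget $\eps'$.
\item Let $S_i=\{j\in N_i:g_j\le k/\max(\tilde d_i,k)\}$ and $H_i=b(S_i)\subseteq[m]$. Apply RR with budget $\eps_s$ to the $m$ membership bits of $H_i$, and send the resulting set $\tilde H_i$.
\end{enumerate}
\end{algo}

The first two steps are the messages of \Blink{} at a small budget.

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:client} is $\eps$-link LDP for every value of the public randomness.
\end{theorem}

\subsection{Server-side denoising}

Let $f=1/(1+e^{\eps_s})$, $\mu=1-2f$ and $t=\lceil(\ln n)^{3/5}\rceil$, and let $\eta>0$ be a small constant. A \emph{codeword} is a set $w\subseteq[m]$ of size $k$. Node $j$ \emph{matches} $w$ if
\[
|w\cap\tilde H_j|\ge(1-f-\mu\eta)k.
\]

\begin{algo}[run by the server]\label{alg:server}\leavevmode
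\begin{enumerate}
\item While some codeword is matched by at least $t$ ungrouped nodes, form a group from $t$ of them.
\item Let $f'=1/(1+e^{\eps'})$. For each pair of groups $G,G'$, possibly equal, average $(\tilde A_{ij}-f')/(1-2f')$ over $(G\times G')\cup(G'\times G)$. If the average exceeds $1/2$, link every node of $G$ to every other node of $G'$.
\item Output the resulting graph $\hat A$. Ungrouped nodes get no links.
\end{enumerate}
\end{algo}

There are at most $2^m=n^{O(1)}$ codewords, so the server runs in polynomial time.

\subsection{Theoretical analysis for utility}

\paragraph{Above the threshold.}
The first guarantee holds graph by graph, with probability taken over the protocol alone.

\begin{theorem}\label{thm:all}
For all $\eps,\rho,\xi>0$ there are constants $\eta,K,\gamma>0$ such that, uniformly over $(\rho,\gamma)$-redundant graphs, Algorithms~\ref{alg:client} and~\ref{alg:server} give $\norm{\hat A-A}\le\xi\norm A$ w.h.p.
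\end{theorem}

\begin{corollary}\label{cor:geo}
Fix $\eps,\rho,\xi>0$. On a contact graph with $(1+\rho)d_*\le d\le n^{o(1)}$, a polynomial-time one-round $\eps$-link LDP protocol has relative error at most $\xi$ w.h.p.
\end{corollary}

\begin{corollary}\label{cor:gnn}
Suppose the output graph has relative error at most $\xi$. For every $\Lambda$-Lipschitz GNN and every choice of features, the embeddings $h$ computed on $A$ and $\hat h$ computed on $\hat A$ satisfy
\[
\sum_i\frac{d_i}{\norm A}\,\big|h_i^{(L)}-\hat h_i^{(L)}\big|\le\xi\sum_{l=1}^L(2\Lambda)^l .
\]
\end{corollary}

This bound holds for all such networks at once, so it covers weights chosen by training on $\hat A$.

\paragraph{Below the threshold.}
Let $P_{ij}$ be the exact posterior probability of the link $ij$, given all messages and the public randomness. Since $\E[A_{ij}P_{ij}]=\E P_{ij}^2$, the next theorem says that a typical true link has vanishing posterior probability.

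\begin{theorem}\label{thm:nothing}
Fix $\eps>0$ and $\rho\in(0,1)$. Consider a contact graph with $d/\ln\ln n\to\infty$ and $d\le(1-\rho)d_*$. Uniformly over one-round $\eps$-link LDP protocols,
\[
\sum_{i\ne j}\E P_{ij}^2=O\big(n(\sqrt d+\ln\ln n)\big)=o(nd).
\]
Consequently, every estimator has relative error at least $1-o(1)$ w.h.p.
\end{theorem}

\begin{remark}[Implications for aggregation]
Let $X$ be a vector of independent uniform signs, independent of the graph and known to the server. The aggregate $AX$ has $\E\norm{AX}_2^2=nd$. Below the threshold its best predictor $PX$ has $\E\norm{PX}_2^2=o(nd)$. Above it, $\E_X\norm{(\hat A-A)X}_2^2=\norm{\hat A-A}\le\xi\norm A$ w.h.p. So the threshold also governs one aggregation step on such features.
\end{remark}

For classification we prove impossibility at half the threshold. Partition the torus into a fixed finite family of regions of positive volume. Given the positions, draw each feature--label pair $(X_i,Y_i)$ independently from a law that depends only on the region of $x_i$.

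\begin{theorem}\label{thm:mlp}
Fix $\eps>0$ and $\rho\in(0,1)$, and let $d\le(1-\rho)d_*/2$. Give the server the transcript of any one-round $\eps$-link LDP protocol, all features, and all labels except $Y_i$. Its probability of predicting $Y_i$ exceeds that of the best predictor from $X_i$ alone by at most $o(1)$.
\end{theorem}

\begin{remark}[Limitations]
The exponent of the running time depends on $\eps,\rho,\xi$ and can be large. We make no claim about performance at practical sizes. The lower bounds do not cover interaction or approximate differential privacy, and Theorem~\ref{thm:nothing} gives the server no side information about positions. We do not settle classification between $d_*/2$ and $d_*$.
\end{remark}

\subsection{Technical novelty}

The ingredients of the sketch are known. A hashed set followed by RR is a private Bloom filter \cite{blip,rappor}, sampling by common priorities is standard in similarity estimation \cite{broder}, and LDPGen groups nodes by noisy neighborhood summaries \cite{qin}. Our contribution on this side is the joint decoding and its analysis, which attain the optimal constant.

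The main step in the lower bound is that, below $d_*$, the messages of \emph{any} protocol are nearly independent (Lemma~\ref{lem:indep}). We apply this to the given protocol augmented by a small amount of RR. If the original messages located many links, they would help predict the added reports, contradicting near independence.

\section{Comparison with randomized response}\label{sec:rr}

RR already contains enough information to reach the threshold. The next result is a geometric counterpart of the recovery theorem of Ding, Wu, Xu and Yang \cite{ding}.

\begin{theorem}\label{thm:rr}
Fix $\eps_a,\rho,\xi>0$. On a contact graph with $(1+\rho)\ln n/C(\eps_a)\le d\le n^{o(1)}$, a computationally unbounded server attains relative error at most $\xi$ w.h.p.\ from the RR reports with budget $\eps_a$.
\end{theorem}

\begin{remark}[Implications for privacy]
At any fixed budget, the messages of \Blink{} thus determine nearly all contacts once the degree is a large enough multiple of $\ln n$. Our protocol reveals them in polynomial time. This is consistent with link LDP, which compares lists that differ in one bit: moving a device changes many bits. That correlations weaken the meaning of differential privacy is well known \cite{kifer}. Theorems~\ref{thm:nothing} and~\ref{thm:rr} locate the point at which one-round link LDP stops guaranteeing that typical contacts stay hidden.
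\end{remark}

We use the planted clique conjecture in the following form. For every constant $q\in(0,1/2]$, no randomized polynomial-time algorithm distinguishes $G(N,q)$ from $G(N,q)$ with a random planted clique of size $\lceil\ln^2N\rceil$ with advantage bounded away from zero.

\begin{theorem}\label{thm:hard}
Assume this conjecture, and fix $\eps_a,\eps_d,\rho,\gamma>0$. No polynomial-time server, given the messages of \Blink, outputs a graph of relative error at most $1/100$ with probability at least $1/2$ on all sufficiently large $(\rho,\gamma)$-redundant graphs.
\end{theorem}

Under the conjecture, Theorem~\ref{thm:all} therefore cannot be obtained by improving only the server of \Blink. The hard instances are close to disjoint unions of cliques. We do not prove hardness for contact graphs themselves.

\section{Related work}\label{sec:related}

\paragraph{Link-private GNNs and graph synthesis.}
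\Blink{} \cite{blink} and degree-preserving RR \cite{hidano} combine per-link reports with noisy degrees. LDPGen \cite{qin} synthesizes a graph from noisy degree vectors. The recent HoGS \cite{hogs} and LDPGraph \cite{ldpgraph} exploit homophily and neighborhood structure. We know of no earlier result that identifies the recovery threshold for geometric graphs over all one-round link LDP mechanisms.

\paragraph{Private inference on random graphs.}
Hehir, Slavkovi\'c and Niu \cite{hehir} and Seif et al.\ \cite{seif} analyze community recovery after RR. Vishwanath and Hehir \cite{vishwanath} study latent positions of random dot-product graphs under edge LDP, using RR for estimation. Eden et al.\ \cite{eden} prove lower bounds against arbitrary randomizers for a different task, triangle counting.

\paragraph{Planted geometric structure.}
RR turns a contact graph into a planted subgraph of a dense random graph. The closest earlier result is that of Ding et al.\ \cite{ding}, who find a threshold of the form ``degree times relative entropy equals $\ln n$'' for a hidden nearest-neighbor ring. Mao, Wein and Zhang \cite{mao} give evidence of computational hardness for planted dense cycles. All-or-nothing transitions, and the idea of deriving them from closeness to a null model, appear in \cite{reeves,mossel}. In these works the observation channel is prescribed. Our lower bound ranges over all private channels, and our algorithm uses the freedom to choose one.

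\paragraph{Proof tools.}
Inequality~\eqref{eq:chord} below is the familiar extremal property of RR \cite{kov}. Averaging over nodes with similar neighborhoods is a standard method of graphon estimation \cite{airoldi}. The entrywise change of distribution in the proof of Theorem~\ref{thm:hard} is standard in planted clique reductions \cite{hajek}.

\section{Conclusion}\label{sec:conclusion}

On sparse geometric contact graphs, one round of link LDP at a fixed budget allows recovery of almost all links when $d\,\eps\tanh(\eps/2)$ exceeds $\ln n$, and of almost none when it falls short. A short sketch attains this threshold in polynomial time. It remains to find a practical decoder near the threshold, to determine the threshold for interactive protocols, and to treat models in which nearby nodes are linked only with some probability.

\appendix
\section{Complete proofs}\label{sec:proofs}

We use Hoeffding's inequalities \cite{hoeffding}. In particular, a sum of $N$ independent Bernoulli variables with mean at most $Nb$ is at least $Na$ with probability at most $e^{-N\kl(a,b)}$, for $a>b$. We write $o_\eta(1)$ for a quantity that can be made arbitrarily small by taking $\eta$ small and then $n$ large.

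\subsection{Proof of Theorem~\ref{thm:privacy}}
\begin{proof}
The first two messages are each $\eps'$-link LDP. For fixed $\tilde d_i$, changing one link changes at most one element of $S_i$, and hence at most one membership bit of $H_i$. So the third message is $\eps_s$-link LDP given the first. Adaptive composition gives the budget $\eps_s+2\eps'=\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
We choose $\eta$ small, then $\theta=\eta^2/100$, then $K$ large, and finally $\gamma$ small. The letter $c$ denotes a positive constant that may decrease from line to line. It does not depend on $\gamma$ once $\gamma$ is small enough, so fixed powers of the maximum degree $\Delta\le n^\gamma$ can be absorbed into $n^{-c}$. In particular, any $n^{1-c}$ nodes have total degree $o(\norm A)$. For large $n$ we have $k=\Theta(\ln n)$ and $kC(\eps_s)\ge(1+\rho/2)\ln n$. Define
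\[
\sigma_{ij}=\frac{|N_i\cap N_j|}{\max(d_i,d_j,k)}.
\]

\emph{Step 1: the sketches preserve similarity.}
W.h.p.\ every degree error is at most $2\ln n/\eps'$. Then either $d_i\le4\ln n/\eps'$, or $|S_i|$ is binomial with mean at most $2k$. So w.h.p.\ all $|S_i|\le K_0k$, for a constant $K_0$ independent of $K$.

Call $i$ \emph{typical} if $\big||S_i\cap S_j|-k\sigma_{ij}\big|\le\theta k$ for every $j$, including $j=i$. Only the at most $\Delta^2$ nodes $j$ with $N_i\cap N_j\neq\emptyset$ can violate this. Given the noisy degrees, $|S_i\cap S_j|$ is binomial with mean $k|N_i\cap N_j|/\max(\tilde d_i,\tilde d_j,k)$. Except with probability $n^{-c}$, both degree errors are at most $\theta k/4$, and then this mean is within $\theta k/2$ of $k\sigma_{ij}$. The Chernoff and Markov inequalities show that w.h.p.\ at most $n^{1-c}$ nodes are atypical.

Expose the buckets of $S_i\cup S_j$ one at a time. Each repeats an earlier bucket with probability at most $2K_0/K$. For large $K$, the probability of at least $\theta k$ repeats is at most $2^{2K_0k}(2K_0/K)^{\theta k}\le n^{-3}$. The numbers $|H_i\cap H_j|$ and $|S_i\cap S_j|$ differ by at most the number of repeats. Hence w.h.p.
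\begin{align}
\big||H_i\cap H_j|-k\sigma_{ij}\big|&\le2\theta k&&\text{for typical $i$ and all $j$},\label{eq:sim}\\
|H_i\cap H_j|&\le\theta k&&\text{whenever }N_i\cap N_j=\emptyset.\label{eq:far}
\end{align}
In particular, $|H_i|\le(1+2\theta)k$ for typical $i$. Fix noisy degrees and public randomness with these properties. The sets $\tilde H_j$ are then independent.

For any $w\subseteq[m]$, the variable $|w\cap\tilde H_j|$ is a sum of independent bits with mean
\begin{equation}\label{eq:mean}
f|w|+\mu|w\cap H_j|.
\end{equation}
Suppose that $|w|\le(1+\eta)k$ and $|w\cap H_j|\le\eta k$. The mean is then at most $(f+2\eta)k$. Padding the sum with zeros to $\lfloor(1+\eta)k\rfloor$ terms, we get, for small $\eta$,
\begin{equation}\label{eq:tail}
\Pr\big[|w\cap\tilde H_j|\ge(1-f-3\eta)k\big]\le e^{-k(C(\eps_s)-o_\eta(1))}\le n^{-1-\rho/4}.
\end{equation}

\emph{Step 2: every group contains a genuine match.}
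Call a match of $j$ to a codeword $w$ \emph{genuine} if $|w\setminus H_j|\le2\eta k$. For a codeword, \eqref{eq:mean} equals $(1-f)k-\mu|w\setminus H_j|$. So each node makes a non-genuine match to a fixed $w$ with probability at most $n^{-c}$.

At most $s\Delta^2$ nodes have $|w\cap H_j|>\eta k$, where $s=\lceil2/\eta\rceil$. Otherwise we could greedily select $s$ of them with disjoint neighborhoods. By \eqref{eq:far}, their sets $H_j$ would cover at least $s\eta k-s^2\theta k/2>k$ elements of $w$, which is impossible.

Together with \eqref{eq:tail}, this bounds the expected number of non-genuine matches to $w$ by $n^{-\rho/4}+s\Delta^2n^{-c}$, which is polynomially small. By independence, there are $t$ or more with probability at most $n^{-ct}$. There are $n^{O(1)}$ codewords and $t\to\infty$. So w.h.p.\ every group contains a genuine match to the codeword that formed it.

\emph{Step 3: almost all groups consist of near-twins.}
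Put $\lambda=6\eta/\mu\le1/2$. Call $(i,j)$ \emph{spurious} if $i$ is typical, $\sigma_{ij}<1-\lambda$, and
\begin{equation}\label{eq:spur}
|H_i\cap\tilde H_j|\ge(1-f-3\eta)k.
\end{equation}
If $N_i\cap N_j=\emptyset$, this has probability at most $n^{-1-\rho/4}$, by \eqref{eq:far} and \eqref{eq:tail}. For the at most $n\Delta^2$ other pairs, the first two conditions, \eqref{eq:sim} and \eqref{eq:mean} bound the mean of the left side of \eqref{eq:spur} by $(1-f-4\eta)k$. The probability is then at most $n^{-c}$. So w.h.p.\ there are at most $n^{1-c}$ spurious pairs.

Call a group \emph{clean} if it contains no atypical node and no member of a spurious pair. The other groups have total degree $o(\norm A)$. In a clean group $G$, let $i$ be a genuine match. Each $j\in G$ matches the same codeword, so \eqref{eq:spur} holds, and therefore $\sigma_{ij}\ge1-\lambda$. It follows that $d_i\le2d_j$ and $\norm{A_j-A_i}\le\lambda(d_i+d_j)\le3\lambda d_j$. If $\bar A_G$ is the mean row of $G$, then
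\begin{equation}\label{eq:clean}
\sum_{j\in G}\norm{A_j-\bar A_G}\le2\sum_{j\in G}\norm{A_j-A_i}\le6\lambda\sum_{j\in G}d_j.
\end{equation}

\emph{Step 4: ungrouped nodes carry few links.}
Let $V$ be a part from Definition~\ref{def:red}, with mean row $\bar A_V$. Call $j\in V$ \emph{central} if $d_j\ge k$ and $\norm{A_j-\bar A_V}\le\theta d_j$. Over all parts, the non-central nodes have total degree at most $(\gamma+\gamma/\theta)\norm A$. Two central nodes of one part have $\sigma_{ij}\ge1-2\theta$.

Atypical nodes have total degree $o(\norm A)$, so consider a part with a typical central node $i$. Fix a codeword $w_V$ with $|H_i\setminus w_V|\le2\theta k$. By \eqref{eq:sim}, each central $j\in V$ has $|w_V\cap H_j|\ge(1-6\theta)k\ge(1-\eta/2)k$. It therefore matches $w_V$ with probability at least $1-n^{-c}$. W.h.p.\ the central nodes that fail, over all such parts, have total degree $o(\norm A)$.

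When grouping stops, fewer than $t$ nodes matching $w_V$ remain ungrouped. A central node has degree at most $2\norm{\bar A_V}$, while $V$ has total degree $|V|\,\norm{\bar A_V}$, and $t/|V|=o(1)$. Thus all ungrouped nodes together have degree at most $(2\gamma/\theta+o(1))\norm A$.

\emph{Step 5: links between groups.}
Let $\hat\Pi$ be the symmetric matrix that averages rows within groups and sets ungrouped rows to zero. By \eqref{eq:clean} and Step 4,
\[
\norm{A-\hat\Pi A}\le\zeta\norm A,\qquad\zeta=6\lambda+2\gamma/\theta+o(1).
\]
Since $A$ is symmetric and $\hat\Pi$ contracts the $\ell_1$ norm,
\[
\norm{A-\hat\Pi A\hat\Pi}\le\norm{A-\hat\Pi A}+\norm{\hat\Pi(A-A\hat\Pi)}\le2\zeta\norm A.
\]
The groups are independent of $\tilde A$, and $t^2/\ln n\to\infty$. So w.h.p.\ every average in Algorithm~\ref{alg:server} is within $1/4$ of the true density $a$ of its block. The server then leaves a block empty only if $a\le3/4$, and fills it only if $a\ge1/4$. In either case its mean error on the block is at most $4a(1-a)$, which is twice that of $\hat\Pi A\hat\Pi$. Both matrices vanish outside the blocks. Hence $\norm{\hat A-A}\le4\zeta\norm A$, and $4\zeta\le\xi$ for small $\eta$ and $\gamma$.
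\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:geo} and~\ref{cor:gnn}}
\begin{proof}[Proof of Corollary~\ref{cor:geo}]
We show that the graph is w.h.p.\ $(\rho/2,\gamma)$-redundant for every fixed $\gamma>0$. Degrees are binomial with mean $d=\Omega(\ln n)$. So w.h.p.\ all degrees are $O(d)$, all but $o(n)$ of them are $(1+o(1))d$, and $\norm A=(1+o(1))nd$. This gives the first two conditions.

For a small constant $\alpha$, divide the torus into equal cubic cells of side between $\alpha r/2$ and $\alpha r$. Let $B^\circ$ be the graph obtained by moving each node to the center of its cell. It differs from $A$ only on pairs whose distance is within $\sqrt D\alpha r$ of $r$. On the torus these events are pairwise independent, so Chebyshev's inequality gives, w.h.p.,
\begin{equation}\label{eq:grid}
\norm{A-B^\circ}=O(\alpha)\,nd.
\end{equation}
W.h.p.\ only $o(n)$ nodes lie in cells with fewer than $(\ln n)^{2/3}$ nodes. Merge them with one other cell into a single part, which has total degree $o(nd)$. Let the remaining cells be the other parts. The rows of $B^\circ+I$ agree within a cell, so $\norm{A-\Pi A}\le2\norm{A-B^\circ-I}+o(nd)$. This is at most $\gamma\norm A$ for small $\alpha$.
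\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gnn}]
Let $e_l$ be the left side at depth $l$, so $e_0=0$. If $d_i>0$, the two neighborhood means in \eqref{eq:gnn} differ by at most
\[
\frac1{d_i}\sum_{j\in N_i}\big|h_j^{(l-1)}-\hat h_j^{(l-1)}\big|+\frac{2\norm{A_i-\hat A_i}}{d_i}.
\]
Multiply by $d_i/\norm A$ and sum over $i$. Adding the contribution of the first argument of $\Phi_l$ gives $e_l\le2\Lambda(e_{l-1}+\xi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nothing}}

Condition on the public randomness. We may assume that the message sets are finite: our bounds are uniform, quantization preserves privacy, and posteriors converge in $L^2$ under increasingly fine quantizations.

In a contact graph, the $n-1$ off-diagonal entries of a single list $A_i$ are independent $\mathrm{Bernoulli}(p)$ bits, even given $x_i$. Let $Q_i$ be the law of $Z_i$. Identifying lists with sets, define
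\[
\ell_i(z,a)=\frac{\Pr[M_i(a)=z]}{Q_i(z)}.
\]
Bounding a convex function by its chord gives
\begin{equation}\label{eq:chord}
L\ln L\le C(\eps)+(L-1)\,\eps\coth\eps\qquad\text{for }e^{-\eps}\le L\le e^\eps.
\end{equation}

\begin{lemma}\label{lem:density}
If $d=O(\ln n)$, then $\E\big(\ln\ell_i(Z_i,A_i)-dC(\eps)\big)_+=O(\sqrt d)$.
\end{lemma}
\begin{proof}
Write $a_1,\dots,a_{n-1}$ for the bits of $A_i$, and put $\pi_j=\Pr[a_j=1\mid Z_i,a_{<j}]$. By privacy and the independence of the bits, $L_j=\pi_j/p$ lies in $[e^{-\eps},e^\eps]$. Bayes' rule gives
\[
\ln\ell_i(Z_i,A_i)=\sum_j\Big(a_j\ln L_j+(1-a_j)\ln\frac{1-\pi_j}{1-p}\Big).
\]
Given $(Z_i,a_{<j})$, the $j$th term has second moment $O(p)$. By \eqref{eq:chord}, its mean is
\[
\kl(\pi_j,p)\le pL_j\ln L_j-(\pi_j-p)+O(p^2)\le pC(\eps)+(\eps\coth\eps-1)(\pi_j-p)+O(p^2).
\]
The centered terms are martingale differences, so their sum has $L^2$ norm $O(\sqrt d)$. The same bound holds for $\sum_j(\pi_j-p)=\sum_j(a_j-p)-\sum_j(a_j-\pi_j)$. Summing over $j$ proves the lemma.
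\end{proof}

\begin{lemma}[Near independence]\label{lem:indep}
If $dC(\eps)\le(1-\rho)\ln n$, the messages of every one-round $\eps$-link LDP protocol satisfy
\[
\sum_i\mathrm H(Z_i)-\mathrm H(Z)=O\big(n(\sqrt d+\ln\ln n)\big),
\]
where $\mathrm H$ denotes entropy and $Z=(Z_1,\dots,Z_n)$.
\end{lemma}
\begin{proof}
The messages are independent given $A$, so the left side equals $\sum_i\E\ln\ell_i(Z_i,A_i)-I(A;Z)$. Put $\bar\ell_i=\min(\ell_i,n^{1-\rho/2})$. By Lemma~\ref{lem:density}, it suffices to show that
\begin{equation}\label{eq:goal}
I(A;Z)\ge\sum_i\E\ln\bar\ell_i(Z_i,A_i)-O(n\ln\ln n).
\end{equation}

\emph{Sites and patches.}
Generate the graph by drawing a configuration $\mathcal X$ of $n$ independent uniform points, called \emph{sites}, and then a uniform bijection $\tau$ from sites to nodes. Then $I(A;Z)\ge I(\tau;Z\mid\mathcal X)$. Write $N(u)$ for the neighbors of site $u$.

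Divide the torus into equal cubes of side between $r\ln n$ and $2r\ln n$. A \emph{patch} is the set of sites in one cube, when that set is nonempty. A site is \emph{interior} if all its neighbors lie in its patch. The expected number of other sites is $O(n/\ln n)$.

Call $\mathcal X$ \emph{good} if all degrees are at most $\Delta=\ln^2n$ and all patches have at most $s=\ln^{D+2}n$ sites. This fails with probability $n^{-\omega(1)}$. Let $\nu$ be the $\mathrm{Binomial}(n-1,p)$ law and $\hat\nu$ the empirical degree distribution, and put
\[
\kappa=1+\sum_{j\le\Delta}\hat\nu(j)/\nu(j).
\]
Then $\E\kappa\le\Delta+2$, and $\hat\nu\le\kappa\nu$ when $\mathcal X$ is good.

Fix a good $\mathcal X$. For a patch $U$, let $\tau_U$ be the restriction of $\tau$. Subadditivity of entropy and $\mathrm H(\tau_U)\le|U|\ln n$ give
\begin{equation}\label{eq:patch}
I(\tau;Z)\ge\ln n!-\sum_U\mathrm H(\tau_U\mid Z)\ge\sum_UI(\tau_U;Z)-n.
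\end{equation}
For an injection $\phi:U\to[n]$, define
\[
F(\phi)=\prod_{u\in U\text{ interior}}\bar\ell_{\phi(u)}\big(Z_{\phi(u)},\phi(N(u))\big).
\]
Let $\phi$ be uniform and independent of $(\tau,Z)$. The Donsker--Varadhan variational inequality states that
\begin{equation}\label{eq:dv}
I(\tau_U;Z)\ge\E\ln F(\tau_U)-\ln\E F(\phi).
\end{equation}
We claim that
\begin{equation}\label{eq:moment}
\E F(\phi)\le(4\kappa)^{|U|}.
\end{equation}

\emph{Proof of the claim.}
Node $\phi(u)$ really occupies the site $\psi(u)=\tau^{-1}(\phi(u))$. The injection $\psi$ is uniform and independent of $\phi$. Order $U$. Call $u$ a \emph{follower} if $\psi(u)$ is within graph distance two of $\psi(u')$ for some earlier $u'$, and a \emph{leader} otherwise. The sets $N(\psi(u))$ of the leaders are disjoint, and they contain no leader's site.

Let $Q_i^{(j)}$ be the law of $M_i(a)$ for a uniform $j$-subset $a$ of $[n]\setminus\{i\}$. Then $Q_i=\sum_j\nu(j)Q_i^{(j)}$, and privacy gives $Q_i^{(j)}\le e^\eps Q_i^{(j+1)}$. For an interior $u\in U$ and any site $v$, put
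\[
y_u(v)=\sum_zQ_{\phi(u)}^{(|N(v)|)}(z)\,\bar\ell_{\phi(u)}\big(z,\phi(N(u))\big).
\]
For other $u\in U$ put $y_u(v)=1$. Since $\hat\nu\le\kappa\nu$ and $\sum_zQ_i(z)\ell_i(z,a)=1$, the average of $y_u(v)$ over all sites $v$ is at most $\kappa$.

Fix $\phi$ and $\psi$. Given $\tau$, the factors of $F(\phi)$ are independent. We bound their product as follows.
\begin{itemize}
\item Each follower's factor is at most $n^{1-\rho/2}$.
\item Delete the nodes of $\phi(U)$ from the leaders' true adjacency lists. Only followers are deleted, each at most once. By privacy this costs a factor of at most $e^\eps$ per follower.
\item The remaining $q\le s\Delta$ entries of these lists are sampled without replacement from $[n]\setminus\phi(U)$. Compared with independent uniform lists of the same sizes, their joint law has density at most $(1-(s+q)/n)^{-q}\le2$.
\item Restore these independent lists to their original sizes. This costs a further factor of at most $e^\eps$ per follower.
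\end{itemize}
Therefore
\[
\E[F(\phi)\mid\phi,\psi]\le2\prod_{u\text{ follower}}e^{2\eps}n^{1-\rho/2}\prod_{u\text{ leader}}y_u(\psi(u)).
\]
Now expose $\psi$ in order. Whatever the earlier values, the next factor has conditional mean at most
\[
\frac{s(\Delta+\Delta^2)}{n-s}\,e^{2\eps}n^{1-\rho/2}+\frac n{n-s}\,\kappa\le2\kappa
\]
for large $n$. So $\E F(\phi)\le2(2\kappa)^{|U|}$, which proves \eqref{eq:moment}.

\emph{Conclusion.}
Combine \eqref{eq:patch}, \eqref{eq:dv} and \eqref{eq:moment}, and average over $\mathcal X$, using $I\ge0$ when $\mathcal X$ is not good. The sum $\sum_U\ln F(\tau_U)$ contains the term $\ln\bar\ell_i(Z_i,A_i)$ for every node at an interior site. Each term omitted because a site is not interior, or because $\mathcal X$ is not good, is at most $\ln n$. The omissions therefore cost $O(n)$ in expectation. Finally, $\E\ln(4\kappa)=O(\ln\ln n)$ by Jensen's inequality. This proves \eqref{eq:goal}.
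\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nothing}]
Choose a constant $\eps'>0$ with $dC(\eps+\eps')\le(1-\rho/2)\ln n$. Let $R_i=(R_{ij})_{j\ne i}$ be a fresh RR of $A_i$ with budget $\eps'$. The pairs $(Z_i,R_i)$ form a one-round $(\eps+\eps')$-link LDP protocol. So Lemma~\ref{lem:indep} bounds the left side of
\begin{align*}
\sum_i\mathrm H(Z_i,R_i)-\mathrm H(Z,R)
&\ge\sum_i\mathrm H(R_i\mid Z_i)-\mathrm H(R\mid Z)\\
&\ge\sum_{i\ne j}\big(\mathrm H(R_{ij}\mid Z_i,R_{i,-j})-\mathrm H(R_{ij}\mid Z)\big)\\
&=\sum_{i\ne j}\big(I(R_{ij};Z)-I(R_{ij};Z_i,R_{i,-j})\big).
\end{align*}
The bits of $A_i$ are independent and $M_i$ is private. Given $(Z_i,R_{i,-j})$, the link $ij$ therefore has probability at most $e^\eps p$. This conditioning moves the mean of $R_{ij}$ by $O(p)$, and that mean is bounded away from $0$ and $1$. Hence $I(R_{ij};Z_i,R_{i,-j})=O(p^2)$. On the other hand, Pinsker's inequality gives
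\[
I(R_{ij};Z)\ge2\tanh^2(\eps'/2)\,(\E P_{ij}^2-p^2).
\]
Since $n^2p^2=O(\ln^2n)$, the first assertion follows.

For the second, $\norm A=(1+o(1))nd$ w.h.p., because links are pairwise independent. An output with $\norm{\hat A}>3nd$ then has error greater than $\norm A$. For the other outputs, the Cauchy--Schwarz inequality gives
\[
\E\big[\langle\hat A,A\rangle\mathbf 1\{\norm{\hat A}\le3nd\}\big]
=\E\big[\langle\hat A,P\rangle\mathbf 1\{\norm{\hat A}\le3nd\}\big]
\le\Big(3nd\sum_{i\ne j}\E P_{ij}^2\Big)^{1/2}=o(nd).
\]
Markov's inequality and $\norm{\hat A-A}\ge\norm A-\langle\hat A,A\rangle$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mlp}}
\begin{proof}
As before, fix the public randomness and assume finite message sets. Define a null law for $(x_{-i},Z)$ as follows: the other nodes use their lists with $i$ deleted, and $Z_i\sim Q_i$ independently. Write $\E_0$ for its expectation. We show that, for each region $\Omega$, the law of $(x_{-i},Z)$ given $x_i\in\Omega$ is within $o(1)$ of the null law in total variation. Then $(X_i,Y_i)$ is asymptotically independent of the rest of the server's view, which proves the theorem.

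Let $N(x)$ be the set of other nodes within distance $r$ of a point $x$. Let $L_j$ be the likelihood ratio of $Z_j$ between the lists of $j$ with and without $i$. The density of the law given $x_i=x$, relative to the null law, is
\[
W(x)=\ell_i(Z_i,N(x))\prod_{j\in N(x)}L_j.
\]
Given $x_i=x$ and the other positions, the terms $\ln L_j$ for $j\in N(x)$ are independent and lie in $[-\eps,\eps]$. By \eqref{eq:chord} their means are at most $C(\eps)$. With Lemma~\ref{lem:density}, this gives $\ln W(x)\le2dC(\eps)+o(\ln n)$ w.h.p.\ given $x_i=x$. So
\[
\bar W(x)=W(x)\,\mathbf 1\{W(x)\le n^{1-\rho/2},\ |N(x)|\le\ln^2n\}
\]
has $\E_0\bar W(x)=1-o(1)$, uniformly in $x$.

If $x$ and $x'$ are more than $2r$ apart, then $N(x)$ and $N(x')$ are disjoint. Given the positions, their factors $L_j$ are independent with null mean one. On sets of size at most $\ln^2n$, the joint law of $(N(x),N(x'))$ has density at most $(1-p)^{-2\ln^2n}=1+o(1)$ relative to two independent copies of $A_i$. Since $\E\,\ell_i(z,A_i)=1$ for every $z$, we get $\E_0\bar W(x)\bar W(x')\le1+o(1)$.

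The remaining pairs $(x,x')$ form an $O(d/n)$ fraction of $\Omega^2$, and for them $\E_0\bar W(x)\bar W(x')\le n^{1-\rho/2}$. Thus the average of $\bar W$ over $\Omega$ tends to $1$ in $L^2$. The average of $W$ then tends to $1$ in $L^1$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rr}}
\begin{proof}
Put $f=1/(1+e^{\eps_a})$. Choose $\eta$ small, and then the grid constant $\alpha$ in \eqref{eq:grid} small compared with $\eta^2$. Every assignment of nodes to cells defines a graph $B$, in which two nodes are linked if their cell centers are within distance $r$. The server outputs any such $B$ for which
\begin{itemize}
\item[(a)] all but $\eta n$ nodes have degree at least $(1-\eta)d$, and
\item[(b)] $\langle B,\tilde A\rangle\ge(1-f)\norm B-\eta nd$.
\end{itemize}
By \eqref{eq:grid}, $B^\circ$ qualifies w.h.p. Fix $A$ with maximum degree $O(d)$ and $\norm A=(1+o(1))nd$.

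For a candidate $B$, let $J=A\cap B$ have $q$ connected components. Record a rooted spanning forest of $J$, together with the offset between the cells of each child and its parent. There are $O(d)^n=e^{o(nd)}$ possible records. A record determines $B$ within each component, and hence determines $J$. It is shared by at most $n^q$ assignments, since there are at most $n$ cells. A union bound over records shows that w.h.p.\ every such $J$ has
\begin{equation}\label{eq:shared}
\langle J,\tilde A\rangle\le(1-f)\norm J+\eta nd.
\end{equation}

Suppose that $B$ satisfies (a) and has $E:=\norm{B-J}\ge\xi nd/4$. There are $o(n)$ components of $J$ with more than $\eta d$ nodes. Apart from the exceptions in (a), a node in any other component has at least $(1-2\eta)d$ links in $B-J$. So $q\le E/((1-2\eta)d)+2\eta n$, which gives
\[
q\ln n\le(1+o_\eta(1))\,E\,C(\eps_a)/(1+\rho).
\]
Conditions (b) and \eqref{eq:shared} force $\langle B-J,\tilde A\rangle\ge(1-f-8\eta/\xi)E$. These $E$ reports are independent $\mathrm{Bernoulli}(f)$ bits. For small $\eta$, this event therefore has probability at most
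\[
e^{-E(C(\eps_a)-o_\eta(1))}\le n^{-q}e^{-\Omega(nd)}.
\]
Summing over records and assignments shows that w.h.p.\ the output has $E<\xi nd/4$. Its error is $\norm A-\norm B+2E\le(2\eta+\xi/2+o(1))nd\le\xi\norm A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Suppose that such a server exists. Put $\eps=\eps_a+\eps_d$, $k=\lceil\ln^2N\rceil$ and $n=N+kN^4$, and fix a positive rational $q\le\min(1/2,e^{-2\eps})$.

Consider the following random graph on $n$ randomly labelled nodes. It has $N^4+1$ disjoint $k$-cliques and $N-k$ \emph{filler} nodes. Each filler is linked to $k-1$ clique nodes, and all these endpoints are sampled uniformly without replacement. Every degree is $k-1$ or $k$, and $k/\ln n\to\infty$. Taking the cliques and the set of fillers as parts shows that the graph is $(\rho,\gamma)$-redundant for large $N$.

Given a planted clique instance $\Gamma$ on $N$ nodes, add $N^4$ known cliques on new nodes. Let $T_a$ be the joint law of the two RR reports of a pair whose true bit is $a$. For a pair inside $\Gamma$, draw the reports from $T_1$ if it is an edge, and from $(T_0-qT_1)/(1-q)$ otherwise. The latter is a probability law because $T_1\le e^{2\eps}T_0$. Draw all other reports as if the known cliques were the only other links. Report every degree as $k-1$ plus Laplace noise. Relabel the nodes at random and run the server.

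Suppose that $\Gamma$ has a planted clique. Pairs inside that clique have law $T_1$, and the other pairs of $\Gamma$ have law $T_0$, independently. Regard the other nodes of $\Gamma$ as fillers. The simulated messages omit only the effect of each filler link on its two reports and on the degree of its clique endpoint.

Insert these effects one at a time, each at a uniformly random known node not yet used. For a given filler, the unused nodes have independent triples consisting of two reports and a noisy degree. An insertion changes the law of one uniformly chosen triple, with likelihood ratio at most $e^{2\eps}$. The likelihood ratio of the mixture is an average of $\Omega(n)$ independent bounded variables of mean one. So each insertion moves the law by $O(n^{-1/2})$ in total variation, and all of them move it by $O(Nk/\sqrt n)=o(1)$.

In the random graph above, a specified clique receives a filler link with probability $o(1)$. Hence, up to $o(1)$ in total variation, the server sees the messages of \Blink{} on that graph, and the planted clique is a uniformly random one of its cliques.

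With probability at least $1/2-o(1)$, the rows of clique nodes have average error at most $(1+o(1))k/100$. By Markov's inequality, with probability at least $0.4$ some node of the planted clique has row error at most $k/10$. Its estimated neighborhood, restricted to $\Gamma$, has at least $0.8k$ nodes and edge density at least $0.8$ in $\Gamma$. W.h.p.\ $G(N,q)$ has no such set, by a union bound, since $q\le1/2$ and $k/\ln N\to\infty$. Checking all estimated neighborhoods therefore distinguishes the two cases with constant advantage in polynomial time. This contradicts the conjecture.
\end{proof}

\end{document}
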